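# The Exact Convergence Threshold of a Memoryless Hybrid Gauss-Newton Method for Large-Residual Least-Squares Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Dennis, Sheng and Vu proved local convergence of a memoryless secant augmentation of the Gauss-Newton method, assuming a small residual and a correction that is damped to zero. We apply the correction undamped after every unsuccessful Gauss-Newton step, but never twice in succession. Consider a minimizer at which the Jacobian is locally Lipschitz and of full rank and the sum of squares has a positive definite Hessian. Let $L$ be the largest eigenvalue of that Hessian relative to the Gauss-Newton matrix. The earlier condition forces $L<2$. We prove that full steps converge locally and r-linearly if $L<3+2\sqrt2\approx5.83$ for the BFGS update, if $L<(1+\sqrt5)\sqrt{2+\sqrt5}\approx6.66$ for the DFP update, and if $L$ is below an explicit number $\Lambda(\theta)$ for the Broyden update with parameter $\theta\ge0$. For this switching rule none of these bounds can be increased. Taking $\theta$ to be the reciprocal of the gradient norm removes the restriction on $L$. All of these variants converge q-quadratically when the residual is zero.

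**Key words**

Nonlinear least squares, large residuals, Gauss-Newton method, memoryless quasi-Newton methods, Broyden class, local convergence.

## 1. Introduction

Whether the Gauss-Newton method converges to a minimizer $x_*$ of a sum of squares depends on how much of the Hessian it leaves out. Let $\mu>0$ and $L$ be the smallest and largest eigenvalues of the Hessian at $x_*$ relative to the Gauss-Newton matrix $J^TJ$. The iteration is attracted to $x_*$ if $L<2$ and is unstable there if $L>2$.

Dennis, Sheng and Vu (1985) proposed to improve the Gauss-Newton matrix by one BFGS or DFP update, formed from the last step and then discarded. Their main result, Theorem 3.4, gives local q-linear convergence. It needs convexity and a small-residual condition that forces $L<2$. It also multiplies the secant correction by a factor no larger than the norm of the gradient, so that the correction disappears in the limit. The theorem therefore does not reach the large-residual problems for which the method was intended. Its authors point out that it also excludes the undamped updates of Al-Baali and Fletcher (1985).

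In this paper we keep the update formulas and change the decision of when to use them. An unsuccessful Gauss-Newton step is followed by an undamped augmented step, and an augmented step is always followed by a Gauss-Newton step. There is no line search and no sizing, and nothing older than the previous iterate enters a step. For the Broyden update with parameter $\theta\ge0$, the exact worst-case threshold for local convergence turns out to be

$$\Lambda(\theta)=\min_{0<\sigma<1}\frac{(1+\sigma)(1+\theta\sigma^2)}{\sigma(1-\sigma)}. \tag{1.1}$$

| Method | Condition for local convergence |
|---|---|
| Dennis, Sheng and Vu | a condition implying $L<2$ |
| BFGS ($\theta=0$), or any mixture of BFGS and DFP | $L<3+2\sqrt2\approx5.83$ |
| DFP ($\theta=1$) | $L<(1+\sqrt5)\sqrt{2+\sqrt5}\approx6.66$ |
| Broyden parameter $\theta\ge0$ | $L<\Lambda(\theta)$, where $\Lambda(\theta)\ge2\sqrt\theta$ |
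| $\theta_k=1/\lVert J_k^TF_k\rVert$ | no restriction on $L$ |

These results assume a Lipschitz Jacobian of full rank and a positive definite Hessian at $x_*$. The existence of the Hessian at that one point is the only requirement on the problem that the earlier theorem does not make. In the large-residual range the error contracts over blocks of at most two steps, and not necessarily at each step. Our sharpness statement concerns the switching rule above, not every conceivable rule.

Section 2 defines the method and relates it to earlier work. Section 3 proves local convergence by constructing a norm in which every block contracts. Section 4 shows that the thresholds cannot be raised.

## 2. The Augmented Model.

Let $F:\Omega\subset\mathbf R^p\to\mathbf R^n$ have Jacobian $J$, and put

$$\phi(x)=\tfrac12F(x)^TF(x),\qquad g(x)=J(x)^TF(x),\qquad G(x)=J(x)^TJ(x).$$

Subscripts $k$ and $*$ denote evaluation at $x_k$ and $x_*$. Every step has the form $x_{k+1}=x_k-H_k^{-1}g_k$. A *Gauss-Newton step* uses $H_k=G_k$. An *augmented step* uses

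$$s=x_k-x_{k-1},\qquad y=G_ks+(J_k-J_{k-1})^TF_k, \tag{2.1}$$

and $H_k=B_{\theta_k}(G_k,s,y)$, where $\theta_k\ge0$ and

$$B_\theta(G,s,y)=G-\frac{Gss^TG}{s^TGs}+\frac{yy^T}{s^Ty}+\theta\,(s^TGs)\,ww^T,\qquad w=\frac{y}{s^Ty}-\frac{Gs}{s^TGs}. \tag{2.2}$$

This is the class of Broyden (1967). The vector $y$ is formula (2.8c) of Dennis, Sheng and Vu with their damping factor equal to 1. The choices $\theta=0$ and $\theta=1$ give their BFGS and DFP augmentations.

Fix $\eta\in(0,1)$. Call a Gauss-Newton step *successful* if it achieves the fraction $\eta$ of its predicted reduction:

$$\phi(x_k)-\phi(x_{k+1})\ge\eta\cdot\tfrac12\,g_k^TG_k^{-1}g_k. \tag{2.3}$$

The hybrid method is any iteration that obeys the following rules.

- **(R1)** The first step, and every step that follows an augmented step, is a Gauss-Newton step.
- **(R2)** An unsuccessful Gauss-Newton step is followed by an augmented step.
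- **(R3)** A successful Gauss-Newton step may be followed by a step of either kind.

All steps are accepted in full, and the iteration stops if $g_k=0$. Strict alternation obeys the rules and does not need the test (2.3).

We shall use some facts about (2.2). Let $G$ be positive definite, let $s^Ty>0$, and put $V=I-ys^T/s^Ty$. Then $B_\theta s=y$, $B_\theta\succeq B_0\succ0$, and

$$B_0^{-1}=V^TG^{-1}V+\frac{ss^T}{s^Ty},\qquad B_1=VGV^T+\frac{yy^T}{s^Ty}. \tag{2.4}$$

Since $s^Tw=0$, we have $Vw=w$ and $B_0^{-1}w=V^TG^{-1}w$. The Sherman-Morrison formula and the identity $Gs=(s^TGs)(y/s^Ty-w)$ then give

$$B_\theta^{-1}Gs=(s^TGs)\left[\frac{s}{s^Ty}-\frac{V^TG^{-1}w}{1+\theta\tilde\beta}\right],\qquad \tilde\beta=(s^TGs)(w^TG^{-1}w). \tag{2.5}$$

The return to Gauss-Newton in (R1) matters. Take the linear model $G=I$, $g(x)=3x$, $y=3s$ in the plane, for which $B_\theta=I+2ss^T/s^Ts$ for every $\theta$. If $x_{k-1}$ and $x_k$ are two vertices of an equilateral triangle centered at the origin, an augmented step moves to the third vertex. Uninterrupted augmentation then cycles, although $L$ is only 3.

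Several ingredients of this method have appeared before. Switching on the decrease in $\phi$ is used by Al-Baali and Fletcher (1985) and by Fletcher and Xu (1987), together with line searches and accumulated BFGS matrices. Large residuals can also be handled by conjugate gradient acceleration with line searches, as in Ruhe (1979), or by building up an approximation to the missing part of the Hessian, as in Dennis, Martínez and Tapia (1989). The connection between memoryless BFGS and conjugate gradients, which is visible in (3.5) below, was developed by Shanno (1978).

The closest local theory is that of restarted Anderson mixing by Wei, Bao, Liu and Yang (2022, 2023). With the shortest restart cycle, their minimal-memory method is a fixed-preconditioner form of our BFGS alternation. Their estimates multiply the norm of the basic iteration by the gain of a Krylov method. For two steps, an estimate of that type gives the factor $(L-1)(L-\mu)/(L+\mu)$ when $L>2$, and this exceeds 1 when $\mu$ is small. Longer cycles improve the factor, but they carry information across many steps.

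Both, Kumar, Nordbotten and Radu (2019) observed that restarted Anderson acceleration of depth one, which uses a different update, can converge on linear examples where the basic iteration diverges. The sharp results of Lerman and Zhang (2026) on windowed Anderson acceleration concern contractive maps. We know of no published convergence threshold above 2, independent of $\mu$, for the full-step iterations (2.1), (2.2).

## 3. Local Convergence.

We write $\|\cdot\|$ for the $l_2$ norm, $\|e\|_A^2=e^TAe$, and $N(x;\epsilon)$ for the closed ball of radius $\epsilon$ about $x$. The following assumption is in force throughout this section.

**Assumption A.** $F$ is continuously differentiable near $x_*$, $J$ is Lipschitz continuous there, $J_*$ has full column rank, and $g(x_*)=0$. There is a symmetric matrix $S_*$ such that

$$[J(x)-J_*]^TF_*=S_*(x-x_*)+o(\|x-x_*\|), \tag{3.1}$$

and $A=G_*+S_*$ is positive definite.

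Here $A$ is the Hessian of $\phi$ at $x_*$. If $F$ is twice differentiable at $x_*$, then (3.1) holds with $S_*=\sum_if_i(x_*)\nabla^2f_i(x_*)$. Let $\mu$ and $L$ be the extreme eigenvalues of $G_*^{-1}A$, and let

$$\rho=\max\{|1-\mu|,\,|1-L|\}.$$

Dennis, Sheng and Vu require $\|[J(x)-J_*]^TF_*\|\le\gamma_*\|x-x_*\|$, with $\gamma_*$ less than the smallest eigenvalue $\lambda_*$ of $G_*$. This gives $\|S_*\|\le\gamma_*$, and hence $\rho\le\gamma_*/\lambda_*<1$.

Fix $\theta\ge0$, and let $h(\sigma)$ be the function minimized in (1.1). The expression

$$\frac{\sigma h'(\sigma)}{h(\sigma)}=\frac{2\sigma}{1-\sigma^2}+\frac{2\theta\sigma^2}{1+\theta\sigma^2}-1$$

increases from $-1$ to $\infty$ on $(0,1)$. So $h$ has a unique minimizer $\tau$. Write $\Lambda=\Lambda(\theta)=h(\tau)$ and

$$\nu=\frac{2\tau}{1-\tau^2},\qquad \bar\nu=1-\nu=\frac{2\theta\tau^2}{1+\theta\tau^2},\qquad c=\frac{\nu}{\Lambda}. \tag{3.2}$$

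Thus $0<\nu\le1$ and $\tau\le\sqrt2-1$.

For $\theta=0$ we get $\tau=\sqrt2-1$ and $\Lambda=3+2\sqrt2$. For $\theta=1$, the substitution $m=\sigma+1/\sigma$ gives $h^2=m^2(m+2)/(m-2)$. This is least at $m=1+\sqrt5$, so $\Lambda=(1+\sqrt5)\sqrt{2+\sqrt5}$. In general $\Lambda(\theta)\ge\Lambda(0)$, and $h(\sigma)\ge1/\sigma+\theta\sigma\ge2\sqrt\theta$.

When $L<\Lambda$ we have $cL<1$, and so

$$|e|^2=e^T\left(A-c\,AG_*^{-1}A\right)e \tag{3.3}$$

defines a norm. Subtracting a multiple of the squared gradient from the error in function value is a familiar device for first-order methods; see Van Scoy, Freeman and Lynch (2018). What matters here is the particular multiple $c$.

For given numbers $\theta_k$, the iteration, the test (2.3), and the norms $|\cdot|$ and $\|\cdot\|_A$ are invariant under affine changes of variables. **In the lemmas and in all proofs of this section we therefore take $x_*=0$ and $G_*=I$.** Then $\mu I\preceq A\preceq LI$.

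We begin with the scalar inequality that determines the threshold.

**Lemma 3.1.** If $0<b<\Lambda$, $\beta>0$ and $0\le t\le1/(1+\theta\beta)$, then

$$(tb-1)^2\left(\frac1b-c\right)\le\frac1b+\frac1{\Lambda-b}+\frac{1/\Lambda-c}{\beta}.$$

**Proof.** Put $u=b/\Lambda\in(0,1)$ and $\sigma=\sqrt\beta$. After multiplication by $b$, the claim reads

$$(tb-1)^2(1-\nu u)\le\frac1{1-u}+\frac{\bar\nu u}{\sigma^2}. \tag{3.4}$$

If $tb\le1$, the left side is at most 1 and the claim holds. Suppose that $tb>1$. Since $1-\nu u=(1-u)+\bar\nu u$, the Cauchy-Schwarz inequality gives

$$(1-\nu u)\left(\frac1{1-u}+\frac{\bar\nu u}{\sigma^2}\right)\ge\left(1+\frac{\bar\nu u}{\sigma}\right)^2.$$

So (3.4) holds if $tb-1\le(1+\bar\nu u/\sigma)/(1-\nu u)$. Because $tb\le\Lambda u/(1+\theta\sigma^2)$, it suffices to show that

$$P(\sigma,u)\equiv(1+\theta\sigma^2)\left[\frac1u+\frac{1/u+\bar\nu/\sigma}{1-\nu u}\right]\ge\Lambda\qquad(\sigma>0,\ 0<u<1).$$

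Expanding $1/(1-\nu u)$ writes $P$ as a convergent sum of terms $\sigma^iu^j$ with nonnegative coefficients. Hence $P$ is a convex function of $(\log\sigma,\log u)$ on a half-plane, and any stationary point is a global minimizer.

On the line $u=1-\sigma$ we have $1-\nu u=\sigma+\bar\nu u$. There the bracket equals $1/u+1/(u\sigma)$, and so $P(\sigma,1-\sigma)=h(\sigma)$. At the point $(\tau,1-\tau)$ it follows that $P=\Lambda$ and $P_\sigma-P_u=h'(\tau)=0$. At the same point $1-\nu u=(1-\tau)/(1+\tau)$, so by (3.2),

$$\frac{\sigma P_\sigma}{P}=\frac{2\theta\tau^2}{1+\theta\tau^2}-\frac{\bar\nu}{\tau}\cdot\frac{1+\tau}{1-\tau}\cdot\frac{\tau(1-\tau)}{1+\tau}=\bar\nu-\bar\nu=0.$$

Thus $(\tau,1-\tau)$ is stationary, and $P\ge\Lambda$. ∎

Next we treat the linearized iteration. For $e\ne0$ define

$$q=Ae,\quad a=\frac{q^TAq}{q^Tq},\quad z=q-\frac{Aq}{a},\quad \beta=\frac{z^Tz}{q^Tq},\quad d=z+\beta q,\quad T(e,t)=e-\frac qa-td. \tag{3.5}$$

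The point $v=e-q/a$ minimizes $\|\cdot\|_A$ on the line through $e$ in the direction $q$. Its gradient is $Av=z$, and $d$ is the next conjugate direction.

**Lemma 3.2.** Let $L<\Lambda$ and $e\ne0$. Then

$$|e-q|^2\le|e|^2-(2-a)(1-ca)\|q\|^2, \tag{3.6}$$

and for $0\le t\le1/(1+\theta\beta)$,

$$|T(e,t)|^2\le|e|^2-\left(\frac1L-\frac1\Lambda\right)\|q\|^2. \tag{3.7}$$

**Proof.** By homogeneity we may take $\|q\|=1$. Recall that $|e|^2=\|e\|_A^2-c\|Ae\|^2$. We have $\|e-q\|_A^2=\|e\|_A^2-2+a$, and $\|q-Aq\|\ge|q^T(q-Aq)|=|1-a|$. These give (3.6).

If $\beta=0$, then $T(e,t)=v=0$ and $|e|^2=1/a-c\ge1/L-1/\Lambda$, which is (3.7). Suppose that $\beta>0$, and put $b=d^TAd/\beta$. From $q^Tz=0$ and $Aq=a(q-z)$ we obtain

$$z^TAq=-a\beta,\qquad d^TAq=0,\qquad z^Td=\beta,\qquad z^TAd=\beta b,\qquad z^TAz=\beta(b+a\beta). \tag{3.8}$$

In particular $d\ne0$ and $b>0$. The compression of $A$ to the orthonormal pair $q,\ z/\sqrt\beta$ is

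$$\begin{pmatrix}a&-a\sqrt\beta\\-a\sqrt\beta&b+a\beta\end{pmatrix}\preceq LI. \tag{3.9}$$

Therefore $b<L$ and $(L-a)(L-b-a\beta)\ge a^2\beta$. The latter says that $(L-a)(L-b)\ge a\beta L$, and so

$$\frac1a-\frac1L\ge\frac{\beta}{L-b}\ge\frac{\beta}{\Lambda-b}. \tag{3.10}$$

Let $e_+=T(e,t)=v-td$. Since $\|v\|_A^2=\|e\|_A^2-1/a$, the relations (3.8) give

$$\|e_+\|_A^2=\|e\|_A^2-\frac1a+\frac\beta b\left[(tb-1)^2-1\right],\qquad \|Ae_+\|^2\ge\frac{(z^TAe_+)^2}{\beta}=\beta(tb-1)^2.$$

Using these, then Lemma 3.1, and then (3.10), we find

$$\begin{aligned}
|e_+|^2-|e|^2&\le c-\frac1a+\beta\left[(tb-1)^2\left(\frac1b-c\right)-\frac1b\right]\\
&\le-\frac1a+\frac{\beta}{\Lambda-b}+\frac1\Lambda\\
&\le-\frac1L+\frac1\Lambda .
\end{aligned}$$

This is (3.7). ∎

The last lemma compares the actual iteration with (3.5). It does not require $L<\Lambda$.

**Lemma 3.3.** Let $x_1$ be the Gauss-Newton step from $x_0=e\ne0$. Let $x_2$ be the augmented step from $x_1$ with parameter $\theta_1\ge\theta$. For small $e$ both steps are well defined, and the following hold as $e\to0$, uniformly in $\theta_1$.

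(a) $x_1=e-q+o(\|e\|)$, and the ratio of actual to predicted reduction in (2.3) is $2-a+o(1)$.

(b) $y=As+o(\|s\|)$.

(c) $x_2=T(e,t)+o(\|e\|)$ for some $t\in[0,1/(1+\theta\beta)]$. If $\theta_1=\theta$, one may take $t=1/(1+\theta\beta)$.

If the remainder in (3.1) is $O(\|x\|^2)$, then the remainder in (c) is $O(\|e\|^2)$.

**Proof.** We have $G(x)=I+O(\|x\|)$ and

$$g(x)=[J(x)-J_*]^TF_*+J(x)^T[F(x)-F_*]=Ax+o(\|x\|).$$

Integration gives $\phi(x)=\phi(0)+\frac12x^TAx+o(\|x\|^2)$. Hence $s=-q+o(\|e\|)$. The actual reduction is $\frac12(2-a)\|q\|^2+o(\|e\|^2)$, and the predicted reduction is $\frac12\|q\|^2+o(\|e\|^2)$. This proves (a). It also shows that $\|s\|$ and $\|e\|$ are of the same order and that $x_1=O(\|e\|)$. Applying (3.1) at $x_0$ and at $x_1$, we get

$$y=G_1s+(J_1-J_0)^TF_*+(J_1-J_0)^T(F_1-F_*)=As+o(\|e\|),$$

which is (b).

It follows that $s^Ty\ge\frac12\mu\|s\|^2$ for small $e$. By (2.4) and $B_{\theta_1}\succeq B_0$, the matrix $H_1$ is positive definite and $\|H_1^{-1}\|$ is bounded independently of $\theta_1$. Also $g_1=q+As+o(\|e\|)=y-G_1s+o(\|e\|)$. Since $H_1^{-1}y=s$,

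$$x_2=e+H_1^{-1}G_1s+o(\|e\|). \tag{3.11}$$

Now use (2.5). The quantities

$$\frac{s^TGs}{s^Ty}\,s,\qquad (s^TGs)V^TG^{-1}w,\qquad \tilde\beta$$

are smooth functions of $(G,s,y)$ where $G\succ0$ and $s^Ty>0$. They are homogeneous in $(s,y)$, of degrees 1, 1 and 0. At $(I,-q,-Aq)$ their values are $-q/a$, $d$ and $\beta$. After the two vectors are divided by $\|e\|$, this triple ranges over a compact subset of the domain, and the actual triple $(G_1,s,y)$ differs from it by $o(1)$. Thus (3.11) becomes

$$x_2=T(e,\tilde t)+o(\|e\|),\qquad \tilde t=\frac1{1+\theta_1\tilde\beta},\qquad\tilde\beta=\beta+o(1).$$

Since $\theta_1\ge\theta$, we have $0\le\tilde t\le1/(1+\theta\beta)+o(1)$. The number $t=\min\{\tilde t,\,1/(1+\theta\beta)\}$ is therefore within $o(1)$ of $\tilde t$. If $\theta_1=\theta$, so is $1/(1+\theta\beta)$. As $d=O(\|e\|)$, part (c) follows.

If the remainder in (3.1) is $O(\|x\|^2)$, every relative error $o(1)$ above is $O(\|e\|)$. This gives the last assertion. ∎

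Call a Gauss-Newton step, together with the augmented step that follows it if there is one, a *block*. By (R1), the iteration is a succession of blocks.

**Theorem 3.4.** Let Assumption A hold, let $\theta\ge0$, and suppose that $L<\Lambda(\theta)$. Let $r\in(r_0,1)$, where

$$r_0^2=1-\mu\min\left\{\frac\eta4,\ \frac1L-\frac1{\Lambda(\theta)}\right\}.$$

Then there are $\epsilon>0$ and $C$ with the following properties. For every $x_0\in N(x_*;\epsilon)$, every iteration that obeys (R1)–(R3) with parameters $\theta_k\ge\theta$ is well defined. Each block reduces $|x-x_*|$ to at most $r$ times its previous value, and

$$\|x_k-x_*\|\le C\,r^{k/2}\|x_0-x_*\|. \tag{3.12}$$

In addition:

(i) Suppose that all $\theta_k\le1$, and let $\delta>0$. If $\epsilon$ is small enough, every step multiplies $\|x-x_*\|_A$ by at most $\rho+\delta$, and every two-step block multiplies it by at most $\rho\frac{L-\mu}{L+\mu}+\delta$.

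(ii) Suppose that $[J(x)-J_*]^TF_*=0$ for all $x$ near $x_*$, as happens when $F_*=0$, and that $\theta_k\|g_k\|$ is bounded. Then the convergence is at least q-quadratic.

**Proof.** Near $x_*$ the gradient vanishes only at $x_*$, so the iteration can stop there only by reaching the solution. Consider a block that starts at a small $e\ne0$ and ends at $e_+$. We use the inequality

$$|e|^2\le\|e\|_A^2\le\|q\|^2/\mu. \tag{3.13}$$

If the block has two steps, then Lemma 3.3(c), (3.7) and (3.13) give $|e_+|\le(r_0+o(1))|e|$.

If the block has one step, that step was successful by (R2). Lemma 3.3(a) then gives $2-a\ge\eta/2$ for small $e$. Since $c\le1/\Lambda<1/4$ and $a<2$, we also have $1-ca\ge1/2$. Now (3.6) and (3.13) give $|e_+|\le(r_0+o(1))|e|$ again.

Hence there is a ball in the norm $|\cdot|$ from which every block is well defined and satisfies $|e_+|\le r|e|$. By induction, if $x_0$ lies in this ball then so does the start of every block. A block has at most two steps, and its middle iterate is $O(\|e\|)$. This proves (3.12).

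For (i), a Gauss-Newton step satisfies $x_{k+1}=(I-A)x_k+o(\|x_k\|)$, and $\|I-A\|_A=\rho$. For an augmented step let $\bar H=B_{\theta_k}(I,s,As)$. Since $\theta_k\le1$, Lemma 3.3(b) gives $H_k=\bar H+o(1)$, and so

$$x_{k+1}=(I-\bar H^{-1}A)x_k+o(1)\|x_k\|, \tag{3.14}$$

where $o(1)$ tends to zero with $\epsilon$.

We bound $\bar H$ by an argument that goes back to Fletcher (1970). Put $\mu'=\min\{\mu,1\}$ and $L'=\max\{L,1\}$, so that $A/L'\preceq I\preceq A/\mu'$. With $V=I-Ass^T/s^TAs$,

$$A=VAV^T+\frac{Ass^TA}{s^TAs},\qquad A^{-1}=V^TA^{-1}V+\frac{ss^T}{s^TAs}.$$

Comparison with (2.4) shows that both $B_1(I,s,As)$ and $B_0(I,s,As)$ lie between $A/L'$ and $A/\mu'$. So does their convex combination $\bar H$. The matrix $\bar H^{-1}A$ is self-adjoint in the $A$ inner product, and therefore $\|I-\bar H^{-1}A\|_A\le\rho$. This proves the one-step bound.

Now let $e=x_{k-1}$ be the start of the block. Since $(I-\bar H^{-1}A)s=0$, the first $x_k$ on the right of (3.14) may be replaced by $e+s/a=v+o(\|e\|)$. The minimizing property of $v$ gives

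$$\|v\|_A\le\Big\|e-\frac{2}{L+\mu}Ae\Big\|_A\le\frac{L-\mu}{L+\mu}\|e\|_A,$$

and the two-step bound follows.

For (ii), the hypothesis gives $g_k=J_k^T(F_k-F_*)=G_kx_k+O(\|x_k\|^2)$. At an augmented step it also gives

$$y-G_ks=(J_k-J_{k-1})^T(F_k-F_*)=O(\|s\|\,\|x_k\|).$$

Hence $\|s\|\,\|w\|=O(\|x_k\|)$, and (2.2) yields $H_k-G_k=O(\|x_k\|+\theta_k\|x_k\|^2)$. This is $O(\|x_k\|)$, because $\|x_k\|=O(\|g_k\|)$ and $\theta_k\|g_k\|$ is bounded. For either kind of step, therefore,

$$x_{k+1}=H_k^{-1}(H_kx_k-g_k)=O(\|x_k\|^2).$$

This completes the proof. ∎

Under Assumption A and the small-residual condition of Dennis, Sheng and Vu, part (i) recovers their q-linear factor $\gamma_*/\lambda_*$, in the norm $\|\cdot\|_A$, for undamped BFGS and DFP steps. For convergence alone, given that $A$ is positive definite, their condition $\gamma_*<\lambda_*$ can be replaced by $\gamma_*<(2+2\sqrt2)\lambda_*$ for BFGS and by $\gamma_*<5.66\,\lambda_*$ for DFP. It can be removed altogether by letting the Broyden parameter grow.

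**Corollary 3.5.** Let Assumption A hold, with no restriction on $L$, and take $\theta_k=1/\|g_k\|$. Let $r\in(0,1)$ satisfy $r^2>1-\mu\min\{\eta/4,\,1/L\}$. Then there are $\epsilon>0$ and $C$ such that every iteration obeying (R1)–(R3) from $x_0\in N(x_*;\epsilon)$ is well defined and satisfies (3.12). If $F_*=0$, the convergence is at least q-quadratic.

**Proof.** Since $\Lambda(\theta)\ge2\sqrt\theta$, we can choose $\theta>0$ so that $\Lambda(\theta)>L$ and $r_0<r$. Apply Theorem 3.4 with the parameters $\max\{\theta,\,1/\|g_k\|\}$. All iterates stay in $N(x_*;C\epsilon)$. If $\epsilon$ is small enough, then $\|g_k\|\le1/\theta$ throughout, and these parameters equal $1/\|g_k\|$. Part (ii) gives the last statement. ∎

## 4. Sharpness of the Threshold.

The bound $\Lambda(\theta)$ cannot be raised, even for a strongly convex polynomial problem in two unknowns. The example uses the two-direction zigzag known for steepest descent from Akaike (1959).

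**Theorem 4.1.** Let $\theta\ge0$ and $L>\Lambda(\theta)$. With $\tau$ as in Section 3, put $\mu=L(1-\tau)/(1+\tau)$ and

$$F(\xi_1,\xi_2)=\Big(\xi_1,\ \ \xi_2,\ \ 1+\tfrac12(L-1)\xi_1^2+\tfrac12(\mu-1)\xi_2^2\Big)^T.$$

Then $\phi$ is strongly convex, and Assumption A holds at $x_*=0$ with $G_*=I$ and $A=\mathrm{diag}(L,\mu)$. There are $\delta>0$ and a nonempty open cone $\mathcal C$ such that every iteration obeying (R1)–(R3) with $\theta_k\equiv\theta$ leaves $N(0;\delta)$, from every $x_0\in\mathcal C\cap N(0;\delta)$. In particular, (3.12) fails for every $\epsilon>0$, $C$ and $r<1$.

**Proof.** We have

$$\mu>\Lambda\,\frac{1-\tau}{1+\tau}=\frac{1+\theta\tau^2}{\tau}\ge1+\sqrt2>2.$$

The third component of $F$ is thus positive and convex, and so $\phi$ is strongly convex. The values of $G_*$ and $A$ follow by differentiation. Since $a\ge\mu>2$, Lemma 3.3(a) shows that every Gauss-Newton step near the origin is unsuccessful. Every block there has two steps.

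In two dimensions, (3.8) gives $Ad=bz$, and the determinant of the matrix in (3.9) gives $ab=L\mu$. By Lemma 3.3, a block that starts at $e$ ends at a point $e_+$ with

$$Ae_+=\left(1-\frac{b}{1+\theta\beta}\right)z+O(\|q\|^2). \tag{4.1}$$

The main term is orthogonal to $q$. Its norm is $M\|q\|$, where

$$M=\sqrt\beta\,\left|1-\frac{L\mu}{a(1+\theta\beta)}\right|$$

depends continuously on the direction of $q$.

Let $\psi(q)$ be the angle between $q$ and the nearer of the two diagonals $\xi_1=\pm\xi_2$. It is unchanged by a rotation through a right angle. When $\psi(q)=0$ we have $a=L/(1+\tau)$, $\beta=\tau^2$ and $b=L(1-\tau)$, so that

$$M=\tau\left(\frac{L(1-\tau)}{1+\theta\tau^2}-1\right)=(1+\tau)\frac L\Lambda-\tau>1.$$

Choose $M_0>1$ and $\chi\in(0,\pi/8)$ so that $M\ge M_0^2$ whenever $\psi(q)\le2\chi$. By (4.1) there are $\delta'>0$ and $C'$ such that, if $\psi(q)\le2\chi$ and $0<\|q\|\le\delta'$, then

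$$\|Ae_+\|\ge M_0\|q\|,\qquad \psi(Ae_+)\le\psi(q)+C'\|q\|. \tag{4.2}$$

Decrease $\delta'$ so that $C'\delta'M_0/(M_0-1)\le\chi$. Let $\mathcal C=\{x\ne0:\psi(Ax)<\chi\}$ and $\delta=\delta'/L$.

Take $x_0\in\mathcal C\cap N(0;\delta)$, and write $q_j=Ax_{2j}$. Suppose that $\|q_i\|\le\delta'$ for $i\le j$, and that (4.2) has applied at every $i<j$. Then $\|q_i\|\le M_0^{\,i-j}\delta'$ for $i\le j$, and

$$\psi(q_j)\le\chi+C'\sum_{i<j}\|q_i\|\le2\chi.$$

So (4.2) applies at $j$ as well. By induction, $\|q_j\|$ grows by at least the factor $M_0$ in every block until it exceeds $\delta'$. At that point $\|x_{2j}\|>\delta$. ∎
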